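# MINIMAX ESTIMATION OF SIGNAL AND CONTROL SETTINGS IN MULTISTAGE EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

In the closeness-to-target problem one seeks the control setting $z_0$ that minimizes a variance function $g(z)$, and the signal setting $x_0$ at which the mean $f(x,z_0)$ meets a target. Carroll and Hall gave convergence rates for one experiment, on a lattice or at random points. We find the minimax rates when the experimenter may choose $N$ runs in $K$ stages, for every $K$, up to constants depending on neither $N$ nor $K$. We assume that $g$ is strongly convex with known Hölder smoothness at least 2, and that $f$ has known positive Hölder smoothness and increases at least linearly in $x$. Upper bounds require four error moments; lower bounds hold for normal errors. The exponents solve two coupled recursions, which determine how many stages are needed to match a fully sequential experiment.

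*Key words and phrases.* Batched optimization, minimax rate, multistage design, PERMIA, quality control, variance function.

**1. Introduction.** Suppose the output of a process has mean $f(x,z)$ and variance $g(z)$, where $x\in[0,1]$ is a signal factor and $z\in[0,1]^q$ is a vector of control factors. The problem of closeness to target [Box (1988)] is to find the minimizer $z_0$ of $g$ and the solution $x_0$ of $f(x_0,z_0)=\tau_0$, for a given $\tau_0$. In a coating process, say, temperature and pressure would be set to make thickness as reproducible as possible, and deposition time would then bring mean thickness to specification.

Let $f$ and $g$ have $\nu_1$ and $\nu_2$ derivatives in the Hölder sense. Carroll and Hall (1990) took $q=1$ and $N$ observations on a lattice or at random points. For $\nu_1>1$ and $\nu_2>2$ they obtained the optimal rates

$$
\begin{aligned}
|\hat z_0-z_0|&=O_p\big(N^{-(\nu_2-1)/(2\nu_2+1)}\big),\\
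|\hat x_0-x_0|&=O_p\big\{\max\big(N^{-\nu_1/(2\nu_1+2)},N^{-(\nu_2-1)/(2\nu_2+1)}\big)\big\}.
\end{aligned}\tag{1.1}
$$

Their rate for $z_0$ is slower when $\nu_1<\nu_2/(\nu_2+1)$, and they do not treat $x_0$ when $\nu_1\le1$.

An engineer usually chooses the settings, and can afford a few rounds of experimentation, though seldom a new decision after every run. We determine the best possible accuracy with $N$ runs in $K$ stages, optimizing over designs as well as estimators.

A rough count suggests the answer. Put $\underline\nu=\min(\nu_1,1)$ and $\bar\nu=\max(\nu_1,1)$. Suppose $z_0$ is known to within $R$ and $x_0$ to within $S$, and we wish to reduce these margins to $r$ and $s$. For $z_0$ we need the gradient of $g$ with error $r$, hence values of $g$ with error $h^{\nu_2}$ at spacing $h=r^{1/(\nu_2-1)}$. For $x_0$ we need $r^{\underline\nu}\le s$, and values of $f$ with error $s$ at spacing $s^{1/\nu_1}$ in $z$ and $s^{1/\bar\nu}$ in $x$. (When $\nu_1<1$, monotonicity in $x$ replaces the missing derivative.) The number of runs is then about

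$$
T=r^{-2\nu_2/(\nu_2-1)}\Big(1+\frac{R}{r^{1/(\nu_2-1)}}\Big)^q+s^{-2}\Big(1+\frac{R}{s^{1/\nu_1}}\Big)^q\Big(1+\frac{S}{s^{1/\bar\nu}}\Big).\tag{1.2}
$$

Requiring $T=O(N)$ at each stage leads to margins $N^{-a_k}$ and $N^{-b_k}$ after stage $k$. Here $a_0=b_0=0$,

$$
a_k=\min\{a_\infty,\ \lambda(1+qa_{k-1})\},\qquad a_\infty=\frac{\nu_2-1}{2\nu_2},\qquad \lambda=\frac{\nu_2-1}{2\nu_2+q},\tag{1.3}
$$

and

$$
b_k=\min\{\underline\nu a_k,\ b_k',\ b_k''\},\qquad b_k'=\frac{1+b_{k-1}}{2+1/\bar\nu},\qquad b_k''=\frac{1+b_{k-1}+qa_{k-1}}{2+1/\bar\nu+q/\nu_1}.\tag{1.4}
$$

We prove that this count is exact. Let $\nu_1>0$ and $\nu_2\ge2$ be known, let $g$ be strongly convex, and let $f$ increase at least linearly in $x$. Over the class defined in Section 2, with errors having bounded fourth moments,

$$
\inf\sup E|\hat z_0-z_0|^2\asymp N^{-2a_K},\qquad \inf\sup E|\hat x_0-x_0|^2\asymp N^{-2b_K},\tag{1.5}
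$$

where the infima are over all $K$-stage procedures with at most $N$ runs. The constants do not depend on $N$ or $K$, and one procedure attains both rates.

For $K=q=1$ and $\nu_1>1$ these are the exponents in (1.1), so no other single-stage design improves on them. A second stage always improves both exponents. The rate for $z_0$ does not involve $\nu_1$, because duplicated runs eliminate the mean. If $\nu_2>2$, finitely many stages are as good as a fully sequential experiment, and (1.3) and (1.4) give the least such number for each setting. If $\nu_2=2$, the number needed is $\log\log N/\log(1+4/q)+O(1)$.

The closest earlier work concerns the extremum of a single regression function. The fully sequential exponent $a_\infty$ is classical [Chen (1988), Polyak and Tsybakov (1990)]; for passive designs see Akhavan, Gogolashvili and Tsybakov (2022). Belitser, Ghosal and van Zanten (2012) attain $a_\infty$ by zooming in on a pilot estimate, in two stages if $\nu_2>1+(1+q/2)^{1/2}$ and in several if $\nu_2>2$. We use their zooming idea, and show that two stages cannot suffice below their threshold.

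Duchi, Ruan and Yun (2018) give upper and lower bounds for batched convex optimization, and show that $O(q\log\log N)$ rounds nearly attain the sequential rate. Their smooth class corresponds to $\nu_2=2$. In that case our contribution for $z_0$ is that the bounds match up to constants, uniformly in $K$. Their nested families of functions are the model for our lower bound; see also Perchet, Rigollet, Chassang and Snowberg (2016). Tang, Banerjee and Michailidis (2011) estimate the root of a monotone regression function in two stages. We know of no earlier matching bounds for every $K$ when $\nu_2>2$, nor of any for the multistage estimation of $x_0$, where the root is sought at a point that is itself still being located.

When the design is imposed, a rough mean can hamper variance estimation. See Wang, Brown, Cai and Levine (2008), who improved on the residual-based rate, Shen, Gao, Witten and Han (2020) and, for constant variance, Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026). Our upper bounds rely on the freedom to choose and repeat runs, and do not address that problem.

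Sections 2 and 3 give the upper and lower bounds for $\nu_2>2$. Section 4 treats $\nu_2=2$.

**2. Multistage design case.** The observations are

$$
Y_i=f(x_i,z_i)+g(z_i)^{1/2}\varepsilon_i,\tag{2.1}
$$

where the $\varepsilon_i$ are independent, $E\varepsilon_i=0$, $E\varepsilon_i^2=1$ and $E\varepsilon_i^4\le M$ for a fixed $M\ge3$. A *$K$-stage procedure* chooses, at each of $K$ stages, a finite and possibly empty list of settings, and then observes the responses. Each list is a measurable function of the earlier stages and of an independent random seed. Settings may be repeated, and there are at most $N$ runs in all. Thus stage sizes may depend on the data, and $K\ge N$ allows every sequential design.

Write $\langle\nu\rangle=\lceil\nu\rceil-1$. For a function $\phi$ on a unit cube, let $\|\phi\|_\nu$ be the least number that bounds all its derivatives of order at most $\langle\nu\rangle$, and the Hölder constants, with exponent $\nu-\langle\nu\rangle$, of those of order $\langle\nu\rangle$. Fix $\nu_1>0$, $\nu_2\ge2$ and $B,\kappa>0$. Let $\mathscr G$ be the class of $g\ge0$ with $\|g\|_{\nu_2}\le B$ and

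$$
\{\nabla g(z)-\nabla g(z')\}\cdot(z-z')\ge\kappa|z-z'|^2 .
$$

Each such $g$ has a unique minimizer $z_0\in[0,1]^q$. Let $\mathscr C$ be the class of pairs $(f,g)$ such that $g\in\mathscr G$, $\|f-\tau_0\|_{\nu_1}\le B$,

$$
f(x',z)-f(x,z)\ge\kappa(x'-x)\quad\text{for all } x<x' \text{ and all } z,
$$

and $f(x_0,z_0)=\tau_0$ for some $x_0\in[0,1]$. So that the class is not degenerate, we assume $B\ge B_0\kappa$, where $B_0$ is a sufficiently large constant depending on $q,\nu_1,\nu_2$. The letters $c$ and $C$ denote positive constants depending only on $q,\nu_1,\nu_2,B,\kappa,M$. Procedures may depend on these parameters.

The first result describes what one stage can accomplish.

THEOREM 2.1. *Let $Z\subseteq[0,1]^q$ be a closed box with sides at most $R$, and $I\subseteq[0,1]$ a closed interval of length at most $S$. Let $0<r\le1$ and $r^{\underline\nu}\le s\le1$, and let $m\ge1$ be an integer. There is a single-stage experiment with at most $CmT$ runs, $T$ being as in* (1.2), *and there are estimators $(\hat x,\hat z)\in I\times Z$, such that*

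$$
P\{|\hat z-z_0|_\infty>r\ \text{ or }\ |\hat x-x_0|>s\}\le e^{-m}
$$

*whenever $(f,g)\in\mathscr C$ and $(x_0,z_0)\in I\times Z$.*

Iterating it gives the upper bounds in (1.5).

THEOREM 2.2. *Assume $\nu_1>0$ and $\nu_2>2$. For all $N,K\ge1$ there is a $K$-stage procedure such that, for all $(f,g)\in\mathscr C$ and all integers $l\ge1$,*

$$
P\big\{|\hat z_0-z_0|>Cl^{3/2}N^{-a_K}\ \text{ or }\ |\hat x_0-x_0|>Cl^{3/2}N^{-b_K}\big\}\le2e^{-l}.\tag{2.2}
$$

REMARK 2.1. In both theorems the estimator of $z_0$ uses only differences between duplicate runs. Its bound therefore holds for every $g\in\mathscr G$ and every function $f$ whatsoever.

REMARK 2.2. Since the $a_k$ are nondecreasing (Lemma 2.1 below), recursion (1.3) has the solution

$$
a_K=\min\Big\{a_\infty,\ \lambda\sum_{j=0}^{K-1}(q\lambda)^j\Big\}.
$$

In particular $a_2=a_\infty$ if and only if $\lambda\ge1/(2\nu_2)$, that is, $\nu_2\ge1+(1+q/2)^{1/2}$.

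REMARK 2.3. The signal setting can require more stages than the control setting. If $q=4$, $\nu_1=1$ and $\nu_2=3$, then $(a_1,a_2,a_3)=(1/5,1/3,1/3)$, whereas $(b_1,b_2,b_3)=(1/7,68/245,1/3)$.

We turn to the proofs, starting with the recursions.

LEMMA 2.1. *Let $\nu_1>0$ and $\nu_2\ge2$.*

(i) *The sequences $a_k$ and $b_k$ are nondecreasing. If $\nu_2>2$, there is a $K^*=K^*(q,\nu_1,\nu_2)$ such that $a_k=a_\infty$ and $b_k=\underline\nu a_\infty$ for $k\ge K^*$.*

(ii) *If $k\ge1$ and $b_k=\underline\nu a_k$, then $b_{k+1}=\underline\nu a_{k+1}$.*

PROOF. The affine function $a\mapsto\lambda(1+qa)-a$ is positive at 0. At $a_\infty$ it equals $q\lambda\{a_\infty-1/(2\nu_2)\}$, which is nonnegative, and positive if $\nu_2>2$. This proves (i) for $a_k$.

Put $D=2+1/\bar\nu+q/\nu_1$. We have $b_{k-1}/\nu_1\le a_{k-1}$ and $b_{k-1}\le a_\infty<1/2$. Hence $b_k'$ and $b_k''$ both exceed $b_{k-1}$ by at least $(1-2a_\infty)/D$, and (i) follows for $b_k$.

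If $a_k=a_\infty$, then (ii) follows from monotonicity. Otherwise $a_k=\lambda(1+qa_{k-1})$. The inequalities $\underline\nu a_k\le b_k''$ and $b_{k-1}\le\underline\nu a_{k-1}$ then give

$$
\underline\nu\lambda D\le\frac{1+(q+\underline\nu)a}{1+qa}
$$

at $a=a_{k-1}$. The right side increases with $a$, so the inequality holds at $a=a_k$ too. Thus $\underline\nu a_{k+1}\le b_{k+1}''$.

Now $b_{k+1}''$ is a weighted average of $b_{k+1}'$ and $\nu_1a_k=\bar\nu b_k$. If $b_{k+1}'\ge\bar\nu b_k$, then $b_{k+1}'\ge b_{k+1}''$. If not, then $b_k>1/(2\bar\nu)$, and so $b_{k+1}'>1/2$. In either case $\underline\nu a_{k+1}\le b_{k+1}'$. □

PROOF OF THEOREM 2.1. For $0<h\le1$, divide a unit cube into equal cubes of side $1/\lceil1/h\rceil$, called $h$-cells. Inside each cell place a regular product grid with $\langle\nu\rangle+1$ nodes per axis. Given estimates $\hat\phi(w)$ of $\phi(w)$ at the nodes, extend $\hat\phi$ to the cell by product Lagrange interpolation. This reproduces polynomials of degree $\langle\nu\rangle$. Taylor's theorem and rescaling therefore give, throughout the cell and for $|t|\le\langle\nu\rangle$,

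$$
|\partial^t\hat\phi-\partial^t\phi|\le Ch^{-|t|}\Big\{h^\nu\|\phi\|_\nu+\max_w|\hat\phi(w)-\phi(w)|\Big\},\tag{2.3}
$$

the maximum being over the nodes of that cell.

*The control setting.* Take $\nu=\nu_2$ and $h=r^{1/(\nu_2-1)}$. At each node $w$ of each $h$-cell meeting $Z$, make $2q+1$ groups of $\lceil h^{-2\nu_2}\rceil$ pairs of runs, all at $(0,w)$. The number of runs is at most $C$ times the first term of (1.2).

For a pair $Y,Y'$, the statistic $(Y-Y')^2/2$ has mean $g(w)$ and variance at most $C$. Let $\hat g(w)$ be the median of the group averages of these statistics [Nemirovsky and Yudin (1983)]. The median can be far from $g(w)$ only if $q+1$ of the averages are. By Chebyshev's inequality and (2.3), the error $\Delta(z)=|\nabla\hat g(z)-\nabla g(z)|$ satisfies

$$
P\{\Delta(z)>tr\}\le Ct^{-2q-2},\qquad z\in Z,\ t>0.\tag{2.4}
$$

Let $\Pi$ be projection onto $[0,1]^q$, and put $\Psi(z)=|z-\Pi\{z-\nabla g(z)\}|$. We use the error bound

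$$
c|z-z_0|\le\Psi(z)\le C|z-z_0|\tag{2.5}
$$

[cf. Pang (1987)]. The upper inequality holds because $\Psi(z_0)=0$ and $\nabla g$ is Lipschitz. For the lower one, put $y=\Pi\{z-\nabla g(z)\}$ and $v=z-y$. Then $\{\nabla g(z)-v\}\cdot(y-z_0)\le0$ by projection, and $\nabla g(z_0)\cdot(y-z_0)\ge0$ by optimality. Subtracting, and writing $y-z_0=z-z_0-v$, gives $\kappa|z-z_0|^2\le C|v||z-z_0|$.

Define $\hat\Psi$ with $\hat g$ in place of $g$, so that $|\hat\Psi-\Psi|\le\Delta$. Let $\tilde z$ minimize $\hat\Psi$ over a maximal $r$-separated subset $G$ of $Z$, and let $z^*\in G$ be within $r$ of $z_0$. By (2.5),

$$
c|\tilde z-z_0|\le\Delta(\tilde z)+\Delta(z^*)+Cr.
$$

For large $L$, the event $|\tilde z-z_0|>Lr$ thus implies either that $\Delta(z^*)>cLr/3$, or that $\Delta(z)>c|z-z_0|/3$ for some $z\in G$ with $|z-z_0|>Lr$. At most $C(2^jL)^q$ points of $G$ lie within $2^jLr$ of $z_0$. Hence, by (2.4),

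$$
P(|\tilde z-z_0|>Lr)\le C\sum_{j\ge0}(2^jL)^{-q-2}\le C/L .
$$

Fix $L\ge1$ so that this is at most $1/8$.

*The signal setting.* Let $G'$ be a maximal $s$-separated subset of $I$, and take $\nu=\nu_1$ and $h=s^{1/\nu_1}$. If $\nu_1>1$, use the nodes of the $h$-cells in $[0,1]^{q+1}$ that meet $I\times Z$. If $\nu_1\le1$, use the points $(x,w)$, where $x\in G'$ and $w$ is the node of an $h$-cell in $[0,1]^q$ meeting $Z$, and interpolate in $z$ only. Average $\lceil s^{-2}\rceil$ fresh runs at each node.

The number of runs is at most $C$ times the second term of (1.2). By (2.3), the interpolant $\hat f$ satisfies

$$
E\{\hat f(x,z)-f(x,z)\}^2\le Cs^2,\qquad x\in G',\ z\in Z,
$$

and it is independent of $\tilde z$. Let $\tilde x$ be the largest $x\in G'$ with $\hat f(x,\tilde z)\le\tau_0$, or the smallest point of $G'$ if there is none.

Condition on $\tilde z$, and suppose $|\tilde z-z_0|\le Lr$. Then $|f(x,\tilde z)-f(x,z_0)|\le C(Lr)^{\underline\nu}\le CLs$. Also $f(x,z_0)-\tau_0$ has the sign of $x-x_0$ and modulus at least $\kappa|x-x_0|$. So, if $L'$ is large and $x\in G'$ has $|x-x_0|>L's$, the chance that $\hat f(x,\tilde z)-\tau_0$ fails to have this sign is at most $Cs^2/|x-x_0|^2$. These chances sum to at most $C/L'$, which we make less than $1/8$. If none of the failures occurs, then $|\tilde x-x_0|\le(L'+2)s$, because every point of $I$ is within $s$ of $G'$.

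*Conclusion.* Replace $(r,s)$ by $(r\Lambda^{-1/\underline\nu},s/\Lambda)$, where $\Lambda=\max(L,L'+2)$. This multiplies $T$ by at most a constant, and gives errors at most $r$ and $s$ with probability at least $3/4$. Make $8m$ independent copies of the experiment in the same stage, and take coordinatewise medians. By Hoeffding's inequality, more than half of the copies succeed, except with probability at most $e^{-m}$. □

PROOF OF THEOREM 2.2. By Lemma 2.1(i) we may assume $K\le K^*$. We pad each block of runs to its nonrandom maximal size, so that different blocks use fixed disjoint sets of errors.

We first prove the following.

(A) *For each real $n\ge1$ there is a $K$-stage procedure with at most $C_0n$ runs which, with probability at least $3/4$, has $|\hat z-z_0|_\infty\le n^{-a_K}$ and $|\hat x-x_0|\le n^{-b_K}$. The constant $C_0\ge1$ does not depend on $n$ or $K$.*

Put $r_k=n^{-a_k}$, $s_k=n^{-b_k}$, $Z_0=[0,1]^q$ and $I_0=[0,1]$. At stage $k$ apply Theorem 2.1 to $I_{k-1}\times Z_{k-1}$, with

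$$
(r,s,R,S,m)=(r_k,\ s_k,\ 2r_{k-1},\ 2s_{k-1},\ K-k+2).
$$

Let $Z_k$ be the set of points of $[0,1]^q$ within $r_k$ of the resulting $\hat z$ in the maximum norm, and define $I_k$ similarly from $\hat x$ and $s_k$. The chance that some $I_k\times Z_k$ misses $(x_0,z_0)$ is at most $\sum_{m\ge2}e^{-m}<1/4$.

By (1.3), the first term of $T$ is at most

$$
C\max\big(n^{a_k/a_\infty},\,n^{a_k/\lambda-qa_{k-1}}\big)\le Cn.
$$

For the second term, put $U=r_{k-1}/s_k^{1/\nu_1}$ and $V=s_{k-1}/s_k^{1/\bar\nu}$. Since $b_{k-1}\le\underline\nu a_{k-1}$, we have $V\ge U^{\underline\nu}$. The term is therefore at most $Cs_k^{-2}\max(1,V,U^qV)$. This is at most $Cn$, because $b_k\le\min(1/2,b_k',b_k'')$. Thus (A) holds.

To pass from (A) to (2.2) we intersect confidence intervals, as in Devroye, Lerasle, Lugosi and Oliveira (2016). Put $n_l=N/(16C_0l^3)$, and let $l_N$ be the largest $l$ with $n_l\ge1$. (If there is none, (2.2) is trivial.) For each $l\le l_N$, run $8l$ copies of (A) with $n=n_l$. All copies proceed in parallel, so they use $K$ stages and at most $\sum_l8lC_0n_l\le N$ runs.

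Coordinatewise medians give, for each $l$, intervals of half-width $n_l^{-a_K}$ for the coordinates of $z_0$, and of half-width $n_l^{-b_K}$ for $x_0$. They all cover their targets, except with probability at most $e^{-l}$. For each coordinate, find the least $j$ such that the intervals numbered $j,\dots,l_N$ intersect. Take the midpoint of that intersection, truncated to $[0,1]$.

With probability at least $1-2e^{-l}$, all intervals numbered $l,\dots,l_N$ cover their targets. The coordinate errors are then at most $2n_l^{-a_K}$ and $2n_l^{-b_K}$. For $l>l_N$ these bounds hold trivially. Since $a_K,b_K<1/2$, (2.2) follows. □

**3. Optimal rates of convergence.** We now show that no other allocation of runs, and no other estimator, has a faster rate. In this section the errors are standard normal.

THEOREM 3.1. *Assume $\nu_1>0$ and $\nu_2>2$. For all $N,K\ge1$ and every $K$-stage procedure,*

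$$
\sup_{\mathscr C}P\big(|\hat z_0-z_0|\ge cN^{-a_K}\big)\ge\tfrac12,\qquad \sup_{\mathscr C}P\big(|\hat x_0-x_0|\ge cN^{-b_K}\big)\ge\tfrac12 .\tag{3.1}
$$

Together with Theorem 2.2, this proves (1.5) for $\nu_2>2$.

REMARK 3.1. If $f$ is known, the worst-case rate for $x_0$ is $N^{-\underline\nu a_K}$. The lower bound follows from Lemma 3.1 below, whose proof uses a single $f$. It is attained by minimizing $|f(\cdot,\hat z_0)-\tau_0|$. Ignorance of $f$ is therefore free precisely when $b_K=\underline\nu a_K$. By Lemma 2.1(ii), once this holds it holds for all larger $K$.

REMARK 3.2. Let $\nu_1\ge1$. With one stage, ignorance of $f$ is free if and only if $\nu_1\ge(q+1)(\nu_2-1)/(q+2)$. For $q=1$ this is the threshold of Carroll and Hall, and it grows without bound with $\nu_2$. With two stages, ignorance of $f$ is free for all $\nu_2$ if and only if

$$
\nu_1\ge\tfrac12\{1+(2q+3)^{1/2}\}.
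$$

To see this, write the condition as $t\ge1/(2\nu_1)$, where $t=\nu_1/(2\nu_1+q+1)$. If it holds, then either $b_1=a_1$ and Lemma 2.1(ii) applies, or $a_1>b_1=t$ and $b_2',b_2''\ge1/2$. If it fails, then $b_2\le(1+t)/(2+1/\nu_1)<1/2$, whereas $a_2\to1/2$ as $\nu_2\to\infty$.

The proof builds $g$ in $K$ layers. Each layer moves the minimizer by a random step, and is hidden near the point reached by the preceding steps. We compare the true experiment with one in which layer $k$ is switched on only after stage $k$.

LEMMA 3.1. *Let $\nu_1>0$ and $\nu_2\ge2$. There is a constant $\delta_*>0$, not depending on $N$ or $K$, with the following property. Put $\rho_0=1/4$. For $1\le k\le K$ let $\rho_k>0$ and $0<h_k\le1$, and define $A_k\ge0$ by*

$$
A_k^2=N\rho_k^2h_k^2\min(1,h_k/\rho_{k-1})^q .
$$

*If*

$$
\sum_{k=1}^K\rho_kh_k^{1-\nu_2}\le\delta_*\qquad\text{and}\qquad\sum_{k=1}^KA_k\le\delta_*,\tag{3.2}
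$$

*then* (3.1) *holds for every $K$-stage procedure, with $\rho_K$ and $\rho_K^{\underline\nu}$ in place of $N^{-a_K}$ and $N^{-b_K}$.*

PROOF. Let $\chi$ be a smooth function on $\mathbb R^q$, with values in $[0,1]$, equal to 1 for $|u|\le1/2$ and to 0 for $|u|\ge1$. Let $\theta_0,\dots,\theta_K$ be independent and uniform on the unit ball. Put

$$
\zeta_0=(\tfrac12,\dots,\tfrac12)+\rho_0\theta_0,\qquad\zeta_k=\zeta_{k-1}+\rho_k\theta_k .
$$

Define $g_0(z)=\kappa(1+|z-\zeta_0|^2)$ and $g_k=g_{k-1}+u_k$, where

$$
u_k(z)=-\{\nabla g_{k-1}(\zeta_k)\cdot(z-\zeta_{k-1})\}\,\chi\{(z-\zeta_{k-1})/h_k\}.
$$

We claim that $\nabla g_k(\zeta_k)=0$, and that the Hessian of $g_k$ has eigenvalues in $[\kappa,3\kappa]$. This is true for $k=0$. If it is true up to $k-1$, then $|\nabla g_{k-1}(\zeta_k)|\le3\kappa\rho_k$. Consequently

$$
|u_k(z)|\le C\rho_kh_k\,1\{|z-\zeta_{k-1}|\le h_k\},\tag{3.3}
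$$

and both $\|u_k\|_{\nu_2}$ and the Hessian of $u_k$ are bounded by $C\rho_kh_k^{1-\nu_2}$. For small $\delta_*$, the first part of (3.2) gives the claim about the Hessian. It also gives $\rho_k<h_k/2$, so the cutoff in $u_k$ equals 1 near $\zeta_k$, and $\nabla g_k(\zeta_k)=0$.

The same bounds show that $g_k\in\mathscr G$ and $g_k\ge\kappa/2$, and that $\zeta_k$ is interior to the cube. Thus $g_K$ has minimizer $z_0=\zeta_K$.

Take the fixed mean function $f(x,z)=\tau_0+2\kappa\{x-X(z)\}$, where

$$
X(z)=\begin{cases}\frac12+\frac14z^{(1)},&\nu_1\ge1,\\[2pt] \frac12+\frac14\rho_K^{\nu_1}\sin(z^{(1)}/\rho_K),&\nu_1<1,\end{cases}
$$

and $z^{(1)}$ is the first coordinate of $z$. Then $(f,g_K)\in\mathscr C$ and $x_0=X(\zeta_K)$.

Let $P$ be the joint law of the $\theta_k$, the seed and the data when all runs have variance function $g_K$. Let $P^*$ be the joint law when the runs of stage $j$ have variance function $g_{j-1}$. Under $P^*$:

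(a) the numbers and settings of the runs in stages $1,\dots,k$ are functions of $\theta_0,\dots,\theta_{k-2}$, the seed and the errors;

(b) the data are functions of $\theta_0,\dots,\theta_{K-1}$, the seed and the errors.

For $i\le N$ let $j(i)$ be the stage of run $i$, with $j(i)=\infty$ if that run is not made. By (a), we may integrate over $\theta_{k-1}$ while holding fixed the settings of the first $k$ stages. Any given point is within $h_k$ of $\zeta_{k-1}$ with conditional probability at most $\min(1,h_k/\rho_{k-1})^q$. So (3.3) yields

$$
E^*\sum_i1\{j(i)\le k\}\,u_k(z_i)^2\le CA_k^2 .\tag{3.4}
$$

For normal laws with variances in $[\kappa/2,B]$, the Kullback–Leibler divergence is at most $C$ times the sum of the squared differences of the means and of the variances. The chain rule, Minkowski's inequality and (3.4) now give

$$
\mathrm{KL}(P^*,P)\le CE^*\sum_i\Big[\sum_{k=1}^K1\{j(i)\le k\}\,u_k(z_i)\Big]^2\le C\Big(\sum_{k=1}^KA_k\Big)^2 .\tag{3.5}
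$$

By Pinsker's inequality, $P$ and $P^*$ are within $1/4$ in total variation if $\delta_*$ is small.

By (b), under $P^*$ the variable $\theta_K$ is independent of $(\hat x_0,\hat z_0,\zeta_{K-1})$. Hence $P^*(|\hat z_0-z_0|<\rho_K/4)\le1/4$. The first coordinate $\theta_K^{(1)}$ has a bounded density on $[-1,1]$, so

$$
\sup_{t,y}\Pr\{|\sin(t+\theta_K^{(1)})-y|\le\eta\}\to0\quad\text{as }\eta\to0.
$$

For either choice of $X$, therefore, $P^*(|\hat x_0-x_0|<c\rho_K^{\underline\nu})\le1/4$ when $c$ is small. Under $P$ each of these two events has probability at most $1/2$. Since $P$ is a mixture over $\mathscr C$, the lemma follows. □

PROOF OF THEOREM 3.1. Suppose first that $K>K^*$, so that $a_K=a_\infty$ and $b_K=\underline\nu a_\infty$. Use the construction of Lemma 3.1 with a single layer, taking $h_1=N^{-1/(2\nu_2)}$ and $\rho_1=\delta N^{-a_\infty}$. Let $P^*$ generate every stage from $g_0$. By (3.3), whatever the number of stages,

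$$
\mathrm{KL}(P^*,P)\le CN\rho_1^2h_1^2=C\delta^2 .
$$

Under $P^*$ the data are independent of $\theta_1$. For small $\delta$, the last paragraph of the preceding proof gives (3.1).

Now let $K\le K^*$. For a small $\delta\le1/4$, put $\delta_0=\delta$ and $\delta_k=\delta_{k-1}^{q+1}$. For $k\ge1$ take

$$
h_k=N^{-a_k/(\nu_2-1)},\qquad\rho_k=\delta_kN^{-a_k}.
$$

According to which term attains the minimum in (1.3), either $Nh_k^{2\nu_2}=1$ or $Nh_k^{2\nu_2}(h_kN^{a_{k-1}})^q=1$. Since $\rho_{k-1}\ge\delta_{k-1}N^{-a_{k-1}}$, it follows that $A_k^2\le\delta_k^2\delta_{k-1}^{-q}\le\delta$. Also $\rho_kh_k^{1-\nu_2}=\delta_k\le\delta$. As $K$ is bounded, (3.2) holds for small $\delta$. Lemma 3.1 then proves the first part of (3.1), and the second part too if $b_K=\underline\nu a_K$.

There remains the case $b_K<\underline\nu a_K$. By Lemma 2.1(ii),

$$
b_k=\min(b_k',b_k'')\qquad\text{for every }1\le k\le K.\tag{3.6}
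$$

Keep the functions $g_k$ just constructed, and build $f$ in layers as well. Let $\xi_0,\dots,\xi_K$ be uniform on $[-1,1]$, independent of each other and of the $\theta_k$. Put $s_k=N^{-b_k}$, $\sigma_0=1/4$, $\sigma_k=\delta_ks_k$ for $k\ge1$, and

$$
y_0=\tfrac12+\sigma_0\xi_0,\qquad y_k=y_{k-1}+\sigma_k\xi_k .
$$

Define $f_0(x,z)=\tau_0+2\kappa(x-y_0)$ and $f_k=f_{k-1}+v_k$, where

$$
v_k(x,z)=-2\kappa\sigma_k\xi_k\;\chi_1\Big(\frac{x-y_{k-1}}{s_k^{1/\bar\nu}}\Big)\,\chi\Big(\frac{z-\zeta_{k-1}}{s_k^{1/\nu_1}}\Big)
$$

and $\chi_1$ is a univariate version of $\chi$. Both widths lie in $[s_k^{1/\nu_1},1]$, and the first is at least $s_k$. Hence $\|v_k\|_{\nu_1}\le C\delta$ and $|\partial v_k/\partial x|\le C\delta$. For small $\delta$, therefore, $f_K$ satisfies the smoothness and slope conditions of $\mathscr C$.

Moreover $y_K\in[0,1]$ and, because $b_k/\nu_1\le a_k$,

$$
|y_K-y_{k-1}|\le K\delta s_k\le\tfrac12s_k^{1/\bar\nu},\qquad|\zeta_K-\zeta_{k-1}|\le K\delta N^{-a_k}\le\tfrac12s_k^{1/\nu_1}.
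$$

Thus every cutoff in $f_K$ equals 1 at $(y_K,\zeta_K)$, and

$$
f_K(y_K,\zeta_K)=\tau_0+2\kappa(y_K-y_0)-2\kappa\sum_{k=1}^K\sigma_k\xi_k=\tau_0 .
$$

So $(f_K,g_K)\in\mathscr C$, with $x_0=y_K$.

Let $P$ generate all runs from $(f_K,g_K)$, and let $P^*$ generate stage $j$ from $(f_{j-1},g_{j-1})$. Properties (a) and (b) hold with the pairs $(\theta_k,\xi_k)$ in place of $\theta_k$. Integrating over the independent variables $\theta_{k-1}$ and $\xi_{k-1}$ gives

$$
\begin{aligned}
E^*\sum_i1\{j(i)\le k\}\,v_k(x_i,z_i)^2
&\le CN\sigma_k^2\min\Big(1,\frac{s_k^{1/\nu_1}}{\rho_{k-1}}\Big)^q\min\Big(1,\frac{s_k^{1/\bar\nu}}{\sigma_{k-1}}\Big)\\
&\le C\delta_k^2\delta_{k-1}^{-q-1}\,Ns_k^{2+1/\bar\nu}N^{b_{k-1}}\min\big(1,s_k^{1/\nu_1}N^{a_{k-1}}\big)^q .
\end{aligned}
$$

By (3.6), the factor following $\delta_k^2\delta_{k-1}^{-q-1}$ is at most 1. Indeed, bound the minimum by its first entry if $b_k=b_k'$, and by its second if $b_k=b_k''$. The expectation is therefore at most $C\delta_k\le C\delta$.

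Inequality (3.4) still holds. Adding the contribution of the means to (3.5) gives $\mathrm{KL}(P^*,P)\le CK^2\delta$, so the total variation distance is at most $1/4$ for small $\delta$. Under $P^*$ the variable $\xi_K$ is independent of $(\hat x_0,y_{K-1})$, whence $P^*(|\hat x_0-x_0|<\sigma_K/4)\le1/4$. Since $\sigma_K=\delta_KN^{-b_K}$ and $\delta_K\ge\delta_{K^*}$, the second part of (3.1) follows. □

**4. The case $\nu_2=2$.** Here the recursion (1.3) never reaches its limit, and the constants must be controlled as $K$ grows. We have $\lambda=1/(q+4)$, so that

$$
(q+4)a_k=1+qa_{k-1},\qquad a_k=\frac14\Big\{1-\Big(\frac q{q+4}\Big)^k\Big\}.\tag{4.1}
$$

Since $\underline\nu(2+1/\bar\nu+q/\nu_1)\le q+3$, we have $b_1=\underline\nu a_1$. By Lemma 2.1(ii), $b_k=\underline\nu a_k$ for all $k$.

THEOREM 4.1. *Let $\nu_1>0$ and $\nu_2=2$. The conclusions of Theorems* 2.2 *and* 3.1 *hold, with constants not depending on $N$ or $K$.*

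REMARK 4.1. This completes the proof of (1.5). By (4.1), the sequential rates $N^{-1/4}$ and $N^{-\underline\nu/4}$ are attained with $K=K(N)$ stages if and only if $\{q/(q+4)\}^K\log N$ is bounded. Equivalently,

$$
K\ge\frac{\log\log N}{\log(1+4/q)}-O(1).
$$

PROOF OF THEOREM 4.1. Write $j=K-k$. For the upper bound it suffices to prove (A), since the passage from (A) to (2.2) did not use a bound on $K$. Proceed as before, but with

$$
r_k=\min(1,2^jn^{-a_k}),\qquad s_k=r_k^{\underline\nu},\qquad R=2r_{k-1},\qquad S=1 .
$$

When $r_k=1$, make no runs and retain the whole cube. Otherwise $R/r_k\le4n^{a_k-a_{k-1}}$. Also $s_k^{1/\nu_1}\ge r_k$ and $s_k^{1/\bar\nu}\ge s_k\ge r_k$, so the second term of (1.2) is at most twice the first. By (4.1),

$$
T\le Cr_k^{-4}(1+R/r_k)^q\le C16^{-j}n .
$$

The total number of runs is at most $Cn\sum_{j\ge0}(j+2)16^{-j}\le C_0n$. The failure probability is again less than $1/4$, and $r_K=n^{-a_K}$, $s_K=n^{-b_K}$. This proves (A).

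For the lower bound, apply Lemma 3.1 with

$$
h_k=\eta\,2^{-qj}N^{-a_k},\qquad\rho_k=\delta_*2^{-j-1}h_k,\qquad 1\le k\le K,
$$

where $0<\eta\le1$. The first condition in (3.2) holds. For every $k\ge1$ we have $h_k/\rho_{k-1}\le C2^jN^{a_{k-1}-a_k}$, with $C$ independent of $\eta$. Hence, by (4.1),

$$
A_k^2\le Nh_k^4(h_k/\rho_{k-1})^q\le C\eta^42^{-3qj}.
$$

Thus $\sum_kA_k\le C\eta^2$, and the second condition in (3.2) holds for a small constant $\eta$. Finally $\rho_K=\frac12\delta_*\eta N^{-a_K}$ and $b_K=\underline\nu a_K$, which gives (3.1). □

## REFERENCES

AKHAVAN, A., GOGOLASHVILI, D. and TSYBAKOV, A. B. (2022). Estimating the minimizer and the minimum value of a regression function under passive design. arXiv:2211.16457.

ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

BELITSER, E., GHOSAL, S. and VAN ZANTEN, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.* **40** 2850–2876.

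BOX, G. E. P. (1988). Signal to noise ratios, performance criteria and transformation (with discussion). *Technometrics* **30** 1–40.

CARROLL, R. J. and HALL, P. (1990). Nonparametric estimation of optimal performance criteria in quality engineering. *Ann. Statist.* **18** 281–302.

CHEN, H. (1988). Lower rate of convergence for locating a maximum of a function. *Ann. Statist.* **16** 1330–1334.

DEVROYE, L., LERASLE, M., LUGOSI, G. and OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

DOBRIBAN, E., MUKHERJEE, R., ROBINS, J. M. and WANG, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

DUCHI, J., RUAN, F. and YUN, C. (2018). Minimax bounds on stochastic batched convex optimization. *Proc. Mach. Learn. Res.* **75** 3065–3162.

NEMIROVSKY, A. S. and YUDIN, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

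PANG, J.-S. (1987). A posteriori error bounds for the linearly-constrained variational inequality problem. *Math. Oper. Res.* **12** 474–484.

PERCHET, V., RIGOLLET, P., CHASSANG, S. and SNOWBERG, E. (2016). Batched bandit problems. *Ann. Statist.* **44** 660–681.

POLYAK, B. T. and TSYBAKOV, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* **26** 126–133.

SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

TANG, R., BANERJEE, M. and MICHAILIDIS, G. (2011). A two-stage hybrid procedure for estimating an inverse regression function. *Ann. Statist.* **39** 956–989.

WANG, L., BROWN, L. D., CAI, T. T. and LEVINE, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.
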